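# The Size of Upward Summaries in a Hierarchy of Learning Automata That Tolerates Failures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the hierarchical learning system of Thathachar and Sastry, each automaton summarizes the tree below it by one number. This suffices to find the path most likely to be rewarded at every level, and they suggested that the method extends to other criteria. Considered here is the criterion that at most $j$ levels fail, with independent binary reactions. A summary is a continuous function of the reward probabilities in a subtree, from which the levels above can compute within $\epsilon$ the value of the best path through that subtree. Put $\ell=\log_2(1/\epsilon)$ and $h=\min(j,\ell/4)$. It is shown that

$$2^{(1+o(1))(h\ell/2-h^2)}$$

real numbers are necessary in the worst case and always sufficient, as $\epsilon\to0$ with $1\le j\le1/\epsilon$. The same formula holds for summaries measured in bits. The method also gives the leading constant in the metric entropy of sums of $n$ independent Bernoulli variables, for $\ell\le n\le 1/\epsilon$.

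## 1. INTRODUCTION

A large decision problem is often handled by dividing it among several decision makers. The division is useful when each of them can report on its own part briefly. How brief the reports can be depends on the performance index of the whole system.

A learning automaton repeatedly selects an action and adjusts its behavior according to the random reaction of an environment [1]. When automata are arranged in a tree, their successive choices form a path. Thathachar and Sastry [2] studied such a hierarchy with one reaction at each level. Their algorithm seeks the path with the largest product of reward probabilities, and each automaton passes a single quantity to its parent. In their concluding section they state that, with suitably formulated cumulative reward probabilities, the algorithm extends to maximizing the probability that a given function of the reactions is high.

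In this paper we determine what such an extension costs when a path is allowed $j$ failures instead of none. We assume independent binary reactions and no downward transfer of information. At accuracy $\epsilon$, allowing one failure raises the worst-case number of continuous quantities from one to order $\epsilon^{-1/2}$. The requirement grows with $j$ until $j$ reaches $\frac14\log_2(1/\epsilon)$. From there to $j=1/\epsilon$ it is

$$2^{(1/16+o(1))\log_2^2(1/\epsilon)}.$$

We prove this by an explicit family of hierarchies and a matching construction of summaries.

It is known that dynamic programming with a single value works only for special criteria [3, 4]. Algorithms for maximizing the probability that a random path meets a threshold are given in [5, 6]. Communication in trees has been studied for the different task of evaluating a symmetric function of observed bits [7].

The closest quantitative work concerns covers, in total variation, of the distributions of sums of $n$ independent Bernoulli variables. Daskalakis and Papadimitriou constructed such covers by matching moments [8]. Diakonikolas, Kane, and Stewart showed that the optimal size is $n(1/\epsilon)^{\Theta(\log(1/\epsilon))}$ when $n$ is at least of order $\log(1/\epsilon)$ [9]. A cover yields a summary, but a lower bound for covers does not give one for summaries: of two distant distributions, one may be better in every context. We construct a family in which every member is the best in some context, and we determine the constant in the exponent. As a by-product we obtain the constant for covers, which [9] leaves undetermined.

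Several of our tools are borrowed. The exponent $j/2$ for fixed $j$ comes from the approximation of convex bodies [10, 11], and approximation by maxima of quadratics is studied in [12]. We also use pivoted elimination on a kernel, as in [13], and the Borsuk–Ulam argument for continuous encodings of [14]. The main new ingredient is a bound on the volumes spanned by nearby Bernoulli sums (Proposition 4).

Section 2 describes the hierarchy and defines summaries. Section 3 classifies criteria. Section 4 states and proves the main theorem. Section 5 gives a numerical example, and Section 6 concludes.

## 2. A HIERARCHICAL SYSTEM AND ITS SUMMARIES

The hierarchy has $N$ levels, and each automaton has $r\ge2$ actions. An action above the last level leads to its own automaton at the next level. Each action has a reward probability $d\in[0,1]$, and we call $1-d$ its *failure probability*. A path receives reactions $\beta_1,\dots,\beta_N\in\{0,1\}$, where $0$ is a failure. We assume throughout:

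**A1.** Given the path, the reactions are independent.

A *criterion* is a function $f:\{0,1\}^N\to\{0,1\}$. The *value* of a path is $\operatorname{Prob}[f(\beta_1,\dots,\beta_N)=1]$. The criterion of *tolerance* $j$ equals $1$ when there are at most $j$ failures. Tolerance $0$ gives the product criterion of [2].

**NOTATION.** A *list* is a finite sequence $p=(p_1,\dots,p_n)$ of failure probabilities. Its number of failures has generating polynomial

$$G_p(z)=\prod_i(1-p_i+p_iz).$$

For an automaton $A$, the *prefix* $x$ is the list along the path from the top to $A$. A *continuation* $y$ is the list along a path from $A$ through the last level. Under tolerance $j$, the value of the whole path is

$$K(x,y)=\text{the sum of the coefficients of }z^0,\dots,z^j\text{ in }G_xG_y.$$

The best value through $A$ is $V=\max_yK(x,y)$, the maximum being over the continuations at $A$. Vector norms are Euclidean.

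**Definition 1.** A *summary* at $A$ is a function $S$ of the reward probabilities of $A$ and of the automata below it. It is *$\epsilon$-accurate* if some function of $x$ and $S$ is within $\epsilon$ of $V$ for all values of the reward probabilities.

**Definition 2.** Under tolerance $j$, $Q_j(\epsilon)$ is the least $Q$ such that, for all $r$, $N$, and $A$, there is a continuous $\epsilon$-accurate summary with values in $\mathbb R^Q$. Similarly, $B_j(\epsilon)$ is the least number of bits that always suffices, with no requirement of continuity.

The quantity passed upward in [2] is an exact summary for $j=0$, with $Q=1$.

**Remark 1.** Continuity is the condition imposed in [2], so that good estimates of reward probabilities give good summaries. Without it, one real number could encode the whole subtree. Definition 1 grants exact knowledge of the reward probabilities, so further sampling cannot overcome our lower bounds. If a summary is sent in pieces and stored, the bounds concern its total size.

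## 3. TYPES OF CRITERIA

Call a criterion *separable* if, for each $n$, at most one nonconstant function can be obtained from it by fixing $\beta_1,\dots,\beta_n$. These are exactly the criteria for which a best continuation can always be chosen from the subtree alone, as is done in [2].

**Proposition 1.** *A criterion is separable if and only if, in every hierarchy, each automaton has a continuation that is best for all prefixes. In that case one continuous quantity is an exact summary.*

*Proof.* Suppose $f$ is separable. Let $g(y)$ be the probability that its nonconstant restriction, if there is one, equals $1$ under $y$. The value of a path has the form $a(x)+\alpha(x)g(y)$ with $\alpha\ge0$. Hence a maximizer of $g$ is always best, and $\max_y g(y)$ is an exact summary.

Otherwise, some $n$ gives distinct nonconstant restrictions $f_1,f_2$. We may suppose that $f_1(v)=1$ and $f_2(v)=0$ for some $v$. Give an automaton at level $n+1$ two kinds of continuation. The first produces $v$ surely, and the second produces fair coin tosses. The first is strictly better after a deterministic prefix giving $f_1$. The second is strictly better after one giving $f_2$. ∎

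For $1\le j\le N-2$, tolerance $j$ is not separable, as is seen by fixing $\beta_1$. Proposition 1 leaves open the possibility that a few more quantities would suffice. The next section determines how many are needed.

## 4. THE SIZE OF A SUMMARY

Put

$$\ell=\log_2(1/\epsilon),\qquad h=\min(j,\ell/4),\qquad \Phi=h\ell/2-h^2 .$$

Then $h\ell/4\le\Phi\le\ell^2/16$.

**Theorem 1.** *Assume A1. As $\epsilon\to0$, uniformly in $1\le j\le1/\epsilon$,*

$$\log_2Q_j(\epsilon)=(1+o(1))\Phi,\qquad \log_2B_j(\epsilon)=(1+o(1))\Phi .$$

*For fixed $j$, $Q_j(\epsilon)=\Theta(\epsilon^{-j/2})$. The lower bounds hold at level $j+1$ for every $r\ge2$ and $N\ge j+\ell^2/2$.*

In particular, suppose a majority of the levels must be rewarded and $\ell^2\le N\le1/\epsilon$. Then the worst-placed automaton needs $2^{(1/16+o(1))\ell^2}$ quantities.

The proof uses four propositions. The first supplies the example, and the other three supply the summaries.

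**Proposition 2.** *For $j\ge1$ and $0<\epsilon<1$, there are lists $x_1,\dots,x_M$ of length $j$ and $y_1,\dots,y_M$ of length $j+1$ such that*

$$K(x_a,y_a)\ge K(x_a,y_b)+3\epsilon\qquad(a\ne b),\tag{1}$$

$$M\ge(288j\epsilon)^{-j/2}(2j+2)^{-j-1}\,2^{-(j+1)^2}.\tag{2}$$

*Proof.* Let $T_i(t)=\cos(i\arccos(2t-1))$ be the Chebyshev polynomials on $[0,1]$. The leading coefficient of $T_i$ is $4^i/2$ for $i\ge1$. For $u$ in the unit ball of $\mathbb R^n$, the polynomial

$$4^{-n}\Big(2T_n(t)+\frac1n\sum_{i=0}^{n-1}u_iT_i(t)\Big)\tag{3}$$

is monic. It has the sign of $T_n$ at the $n+1$ points where $T_n=\pm1$, so its roots form a list $p(u)$ in $(0,1)^n$. The elementary symmetric functions $e_1,\dots,e_n$ of this list are affine in $u$. The linear part is triangular, with determinant of absolute value at least

$$\prod_{i=0}^{n-1}\frac{4^{i-n}}{2n}=(2n)^{-n}2^{-n(n+1)}.\tag{4}$$

Take $x=p(u)$ with $n=j$, and $y=p(v)$ with $n=j+1$. The probability of more than $j$ failures is a symmetric multilinear polynomial in the failure probabilities. It has no terms of degree at most $j$, and its terms of degree $j+1$ have coefficient $1$. Therefore

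$$1-K(x,y)=\sum_{i=0}^{j}\sum_{k=1}^{j+1}W_{ik}\,e_i(x)e_k(y),$$

where $W_{ik}=0$ for $i+k\le j$ and $W_{ik}=1$ for $i+k=j+1$. Thus $|\det W|=1$. In the coordinates $u,v$ we can write

$$K=a(u)+b\cdot v+u^{\mathsf T}Hv .$$

By (4), the square matrix with first row $b$ and remaining rows $H$ has determinant of absolute value

$$\Theta_0\ge(2j+2)^{-2j-2}\,2^{-2(j+1)^2}.\tag{5}$$

Choose $u^0$ with $|u^0|=1/2$ such that $b'=b+H^{\mathsf T}u^0$ has length $\gamma\ge\|H\|/2$. One of the two signs of half a leading singular vector has this property. Replacing $b$ by $b'$ preserves the determinant. Also $\gamma\le1/2$, because $0\le K\le1$ for all $|v|\le1$.

Put $e=b'/\gamma$ and $w=He/\gamma$, so that $|w|\le2$. The restriction of $H$ to $e^\perp$ has singular values $s_1,\dots,s_j\le2\gamma$, with product $\Theta_0/\gamma\ge\Theta_0$. Use singular bases to identify both $e^\perp$ and the $u$-space with $\mathbb R^j$. For $|\xi|\le1/6$, define

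$$\theta(\xi)=\frac1{1-\xi\cdot w},\qquad u(\xi)=u^0+\theta(\xi)\xi,\qquad v(\xi)=\xi-\frac{\sum_is_i\xi_i^2}{2\gamma}\,e .$$

Here $3/4\le\theta\le3/2$, and both vectors lie in their unit balls. Since $1+\theta\,\xi\cdot w=\theta$, substitution gives

$$K(u(\xi),v(\zeta))=a(u(\xi))+\theta(\xi)\sum_is_i\big(\xi_i\zeta_i-\tfrac12\zeta_i^2\big).$$

Hence

$$K(u(\xi),v(\xi))-K(u(\xi),v(\zeta))\ge\tfrac38\sum_is_i(\xi_i-\zeta_i)^2 .$$

Let $\xi_i$ run over the multiples of $\sqrt{8\epsilon/s_i}$ in $[0,1/(6\sqrt j)]$. The resulting lists satisfy (1). There are at least $\prod_i\sqrt{s_i/(288j\epsilon)}$ of them, and (5) gives (2). ∎

**Definition 3.** An *$\epsilon$-decomposition* of a function $K(x,y)$ is a finite family of pairs of functions $c_m(x),g_m(y)$, with values in $\mathbb R\cup\{-\infty\}$, such that

$$K(x,y)-\epsilon\le\max_m\,[c_m(x)+g_m(y)]\le K(x,y).\tag{6}$$

**Proposition 3.** *Let $K(x,y)=a(x)+b(y)+H(x,y)$ on a product of compact sets, where $H$ is continuous and has finite rank. Suppose every $D\times D$ minor of $H$ has absolute value at most $\mu_D$. Then $K$ has an $\epsilon$-decomposition with at most*

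$$\max_{D\ge0}\ (16D/\epsilon)^{D/2}\mu_D^{1/2}$$

*terms, where the expression for $D=0$ is $1$.*

*Proof.* Start with $H_0=H$. Let $s_i$ be the maximum of $|H_{i-1}|$, attained at $(x_i,y_i)$. Stop if $s_i\le\epsilon/4$, and otherwise put

$$H_i(x,y)=H_{i-1}(x,y)-\frac{H_{i-1}(x,y_i)H_{i-1}(x_i,y)}{H_{i-1}(x_i,y_i)}.$$

Each step lowers the rank. If $D$ steps are made, then $H=\varphi(x)\cdot\psi(y)+H_D$, where $\varphi,\psi$ take values in $\mathbb R^D$,

$$|\varphi_i|,|\psi_i|\le\sqrt{s_i},\qquad |H_D|\le\epsilon/4 .$$

The product of the pivots is a minor of $H$, so $s_1\cdots s_D\le\mu_D$.

Choose a grid of points $m$ that comes within $\sqrt{\epsilon/D}$, in each coordinate, of every point of $\prod_i[-2\sqrt{s_i},2\sqrt{s_i}]$. Coordinate $i$ needs $\lceil2\sqrt{Ds_i/\epsilon}\rceil\le4\sqrt{Ds_i/\epsilon}$ values, so the grid has the stated size. For $D=0$ it is a single point. Put

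$$c_m=a+m\cdot\varphi-\tfrac12|\varphi|^2-\epsilon/4,\qquad g_m=b-\tfrac12|m-\psi|^2 .$$

Then

$$c_m+g_m=K-H_D-\epsilon/4-\tfrac12|m-\varphi-\psi|^2 .$$

This never exceeds $K$. It is at least $K-\epsilon$ at the grid point nearest to $\varphi+\psi$. ∎

A *cell* of dimension $n$ with center $c\in[0,1]^n$ is the set of $p\in[0,1]^n$ with $|p_i-c_i|\le1/(100n^5)$ for all $i$. The cell of dimension $0$ consists of the empty list.

**Proposition 4.** *Let $p^1,\dots,p^D$ lie in a cell with center $c$. The coefficient vectors of $G_{p^a}-G_c$, $1\le a\le D$, span a parallelepiped of $D$-dimensional volume at most $2^{-D^2}$.*

*Proof.* These polynomials have degree at most $n$ and vanish at $1$, so we may assume $1\le D\le n$. Let $n'$ be the odd member of $\{n+1,n+2\}$. Evaluation at the $n'$th roots of unity, divided by $\sqrt{n'}$, is an isometry on coefficient vectors. By the Cauchy–Binet formula, it suffices to prove

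$$\big|\det[G_{p^a}(z_k)-G_c(z_k)]_{a,k}\big|\le2^{-D^2}\tag{7}$$

for any $D$ such roots $z_k$.

Put $\delta=1/(100n^4)$ and $L_s(z)=1-s+sz$. Since $n'$ is odd,

$$|L_{c_i}(z_k)|\ge|1+z_k|/2\ge1/n'\ge1/(3n).$$

Consequently, for complex $s$ with $|s-c_i|\le2n\delta$,

$$|L_s(z_k)|\ge(1-12n^2\delta)\,|L_{c_i}(z_k)|>0.\tag{8}$$

Consider the union of the open discs of radius $\delta$ about the $c_i$. Let $U$ range over its connected components, and let $n_U$ be the number of indices $i$ with $c_i\in U$. The boundaries have total length at most $2\pi n\delta$. On them, the function

$$R_a(s)=\prod_i\frac{s-p_i^a}{s-c_i}$$

has modulus at most $(1+1/n)^n<3$.

For $z=z_k\ne1$, the point $t=1/(1-z)$ lies outside the closed discs by (8), and $G_{p^a}(z)/G_c(z)=R_a(t)$. Writing $R_a-1$ as the sum of its principal parts gives

$$G_{p^a}(z)-G_c(z)=\sum_U\frac{(1-z)G_c(z)}{2\pi\mathrm i}\oint_{\partial U}\frac{R_a(s)}{L_s(z)}\,ds.\tag{9}$$

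This also holds at $z=1$, where both sides vanish.

Insert (9) in each row of (7) and expand. The principal parts belonging to $U$ lie in a space of dimension $n_U$ that does not depend on $a$. Hence a term vanishes if it uses some $U$ in more than $n_U$ rows. In every other term we can choose *distinct* indices $i(a)$ with $c_{i(a)}$ in the component used by row $a$. The integration variable $s_a$ of that row is within $2n\delta$ of $c_{i(a)}$.

Every factor of $G_c$ has modulus at most $1$ on the unit circle. Since the indices are distinct, (8) gives

$$\prod_k|G_c(z_k)|\le\prod_{a,k}|L_{c_{i(a)}}(z_k)|\le2\prod_{a,k}|L_{s_a}(z_k)|.$$

Let $\Delta$ denote the Vandermonde determinant. Cauchy's identity states that

$$\big|\det[1/L_{s_a}(z_k)]\big|=\frac{|\Delta(s)\Delta(z)|}{\prod_{a,k}|L_{s_a}(z_k)|}.$$

Apart from the factors $R_a(s_a)\,ds_a/(2\pi\mathrm i)$, the integrand is therefore at most $2^{D+1}|\Delta(s)\Delta(z)|$.

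Hadamard's inequality gives $|\Delta(z)|\le D^{D/2}$. In $\Delta(s)$, replace each power $s^i$ by the monic multiple of $T_i(s)$. Each $s_a$ is within $\delta$ of $[0,1]$. Taylor's formula and Markov's inequality for derivatives thus give $|T_i(s_a)|\le\exp(2i^2\delta)\le2$, so the monic multiple is at most $4^{1-i}$ in modulus. By Hadamard's inequality again,

$$|\Delta(s)|\le D^{D/2}8^D2^{-D^2}.$$

The integrand is at most $(32n)^D2^{-D^2}$. Integration and summation over components contribute at most $3n\delta$ for each row. Since $96n^2\delta<1$, (7) follows. ∎

The next proposition reduces lists of arbitrary length to cells, by moment matching as in [8, 9].

**Proposition 5.** *For small $\epsilon$, the lists with $\sum_ip_i\le4/\epsilon$ can be divided into $2^{O(\ell^2/\log\ell)}$ classes with the following property. Each class has a probability generating polynomial $G^\circ$ and a cell of dimension at most $2\ell^{3/2}$. For each $p$ in the class, some $p^*$ in the cell satisfies*

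$$|G_p(z)-G^\circ(z)G_{p^*}(z)|\le\epsilon^3\qquad(|z|=1).\tag{10}$$

*Proof.* Put $\eta=\ell^{-1/6}$. Let $k_0$ be the least integer with $(3\eta)^{k_0}\le\epsilon^5$, so that $k_0=O(\ell/\log\ell)$. The *signature* of a list consists of its first $k_0$ power sums, rounded down to multiples of $\epsilon^5$. Lists with sum at most $4/\epsilon$ have $2^{O(\ell^2/\log\ell)}$ possible signatures.

Suppose that two such lists $p,q$ have the same signature. Suppose also that $|z|=1$ and that every entry of either list, multiplied by $|z-1|$, is at most $3\eta$. Expanding the logarithms in powers of $z-1$ gives

$$|\log G_p(z)-\log G_q(z)|\le2^{k_0+1}\epsilon^5+O\big(\epsilon^{-1}(3\eta)^{k_0}\big)=O(\epsilon^4).$$

Both logarithms have nonpositive real part, so

$$|G_p(z)-G_q(z)|=O(\epsilon^4).\tag{11}$$

First take the lists with variance $\sum_ip_i(1-p_i)\ge\ell^{4/3}$, and classify them by signature. For $|z-1|\le3\eta$, (11) applies. For $|z-1|>3\eta$,

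$$|G_p(z)|^2=\prod_i\big(1-p_i(1-p_i)|z-1|^2\big)\le e^{-9\ell}\le\epsilon^8 .$$

Thus (10) holds with a cell of dimension $0$, taking $G^\circ$ from any member of the class.

Split each remaining list into low entries, below $\eta$, high entries, above $1-\eta$, and middle entries. There are at most $2\ell^{4/3}/\eta=2\ell^{3/2}$ middle entries. Classify the list by

- the signature of its low entries;
- the number of its high entries, which is at most $8/\epsilon$, and the signature of their complements;
- a cell containing its middle entries, from a fixed covering family of $2^{O(\ell^{3/2}\log\ell)}$ cells.

Equation (11) applies to the low entries on the whole circle. It applies to the high entries through the identity $1-p+pz=z\,(p+(1-p)z^{-1})$. Take $G^\circ$ from the low and high entries of one member of the class, and let $p^*$ be the middle entries of $p$. ∎

**Proof of Theorem 1.** We first prove the lower bounds. Next we show that a decomposition gives a summary. Finally we construct the decompositions.

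*Lower bounds.* Apply Proposition 2 with tolerance $j_0=\lfloor h\rfloor$, and put $j-j_0$ sure failures in front of each $x_a$. Then (1) holds with tolerance $j$. By (2),

$$\log_2M\ge\Phi-O(h\log\ell)=(1-o(1))\Phi,$$

and $M=\Omega(\epsilon^{-j/2})$ for fixed $j$. Discarding some pairs if necessary, we may keep these bounds and assume $2\le M\le2^\Phi$.

For $\sigma\in[-1,1]^M$, build the subtree of an automaton $A$ at level $j+1$ as follows. Its first $\lceil\log_2M\rceil$ levels have failure probability $0$. Label the automata reached after these levels by $1,\dots,M$, using every label. From an automaton labeled $a$, let every path have the list

$$\tfrac12(1+\sigma_a)\,y_a+\tfrac12(1-\sigma_a)(1,\dots,1),$$

followed by zeros. This fits in $N-j\ge\ell^2/2$ levels.

Give $A$ the prefix $x_a$. Raising a failure probability cannot raise $K$, and the list of ones has value $0$. Hence (1) gives

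$$V=K(x_a,y_a)\ \text{ if }\sigma_a=1,\qquad V\le K(x_a,y_a)-3\epsilon\ \text{ if }\sigma_a=-1.\tag{12}$$

An $\epsilon$-accurate summary must therefore distinguish $\sigma$ from $\sigma'$ whenever $\sigma_a=1$ and $\sigma'_a=-1$ for some $a$. In particular it distinguishes all $2^M$ vertices of the cube, so $B_j\ge M$.

By the Borsuk–Ulam theorem, a continuous map from the boundary of the cube to $\mathbb R^{M-1}$ takes equal values at some pair $\sigma,-\sigma$. A boundary point has a coordinate equal to $\pm1$, so such a map is not $\epsilon$-accurate. Hence $Q_j\ge M$.

*From decompositions to summaries.* Suppose $K$ has an $\epsilon$-decomposition on all pairs of lists, with $M'$ terms. Drop any term that is identically $-\infty$. Replace $g_m$ by

$$\hat g_m(y)=\inf\{K(x,y)-c_m(x):c_m(x)>-\infty\}.$$

Since $\hat g_m\ge g_m$ and $c_m+\hat g_m\le K$, (6) is preserved. Since $0\le K\le1$, the function $\hat g_m$ is finite and ranges over an interval of length at most $1$. It is continuous on lists of a given length, because $|K(x,y)-K(x,y')|\le\sum_i|y_i-y_i'|$ for every $x$.

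Let $A$ report the quantities

$$F_m=\max_y\hat g_m(y),\tag{13}$$

the maximum being over its continuations. These are continuous, and $\max_m[c_m(x)+F_m]$ lies in $[V-\epsilon,V]$. Rounding each $F_m$ up to a multiple of $\epsilon$ leaves the result within $\epsilon$ of $V$. Thus

$$Q_j\le M',\qquad B_j\le(\ell+2)M'.\tag{14}$$

The factor $\ell+2$ is $2^{o(\Phi)}$.

*Small tolerances.* Let $X,Y$ count the failures under $x,y$. Put

$$\alpha=\operatorname{Prob}[X\le j],\qquad \pi_t=\operatorname{Prob}[X=j-t\mid X\le j],\qquad C_t=\operatorname{Prob}[Y\le t],$$

where $\pi$ is any probability vector if $\alpha=0$. Then $K=\alpha\tilde K$, where

$$\tilde K=C_0+\sum_{t=1}^j\pi_t(C_t-C_0).$$

Regard $\tilde K$ as a function of $\pi$ in the simplex and $C$ in $[0,1]^{j+1}$. The sum has rank at most $j$ and absolute value at most $1$, so its $D\times D$ minors are at most $D^{D/2}$. Proposition 3 gives an $\epsilon$-decomposition of $\tilde K$ with

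$$M'\le(16j^{3/2}/\epsilon)^{j/2}.$$

The argument for (14) applies to $\tilde K$, with the recovered value multiplied by $\alpha\le1$. This proves the upper bound for fixed $j$. It also proves it uniformly for $j\le\ell/\sqrt{\log\ell}$, since in that range $j^2=o(j\ell)$.

*Large tolerances.* Let $\ell/\sqrt{\log\ell}<j\le1/\epsilon$. If either list has sum greater than $4/\epsilon$, Chebyshev's inequality gives $K\le\epsilon$. The single term $c=g=0$ serves all such pairs.

Now fix a class for $x$ and a class for $y$ in Proposition 5. Replace $G_x,G_y$ by their approximations (10), and call the resulting value $K^*(x^*,y^*)$. Each coefficient of the product changes by at most $2\epsilon^3$, so

$$|K-K^*|\le2(j+1)\epsilon^3\le\epsilon/4 .$$

We have $K^*=\Lambda(G_{x^*},G_{y^*})$ for a bilinear form $\Lambda$ on coefficient vectors. The matrix of $\Lambda$ has entries in $[0,1]$ and at most $\Gamma=2\ell^{3/2}+1$ rows and columns. Its norm and rank are therefore at most $\Gamma$. Its rank is also at most $j+1$, since powers above $z^j$ contribute nothing.

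Let $c,c'$ be the centers of the two cells. Up to a function of $x^*$ and a function of $y^*$, $K^*$ equals

$$H=\Lambda(G_{x^*}-G_c,\ G_{y^*}-G_{c'}).$$

A $D\times D$ minor of $H$ is at most $\|\Lambda\|^D$ times the volumes spanned by its two families of vectors. By Proposition 4, it is at most $\Gamma^D2^{-2D^2}$. Proposition 3 now gives an $\epsilon/2$-decomposition of $K^*$ whose number of terms is at most

$$\max_{D\le\min(j+1,\Gamma)}(32D\Gamma/\epsilon)^{D/2}\,2^{-D^2}\le2^{\Phi+O(\ell^{3/2}\log\ell)}.$$

Subtract $\epsilon/4$ from each $c_m$, and extend $c_m,g_m$ by $-\infty$ outside the two classes. The terms from all pairs of classes, together with the zero term, form an $\epsilon$-decomposition of $K$ with

$$\log_2M'\le\Phi+O(\ell^2/\log\ell).$$

In the present range $\Phi\ge\ell^2/(4\sqrt{\log\ell})$, so the error is $o(\Phi)$. With (14), this proves Theorem 1. ∎

**Remark 2.** The lower bounds persist if the summary is used only to select a top-level action that begins an $\epsilon$-optimal path. In the hierarchy above, with prefix $x_a$, let every path through a second top-level action have value $\tau=K(x_a,y_a)-3\epsilon/2$. For this, use $j$ sure failures, one level with reward probability $\tau$, and sure rewards elsewhere. Let all actions not yet specified fail surely. By (12), the action leading to $A$ is the only acceptable one when $\sigma_a=1$, and it is unacceptable when $\sigma_a=-1$.

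**Remark 3.** The same formula governs the number of continuations that must be retained so that one of them is $\epsilon$-optimal for every prefix. The maximizers in (13) suffice, and none of the continuations in (1) can be discarded.

The same estimates sharpen the covering bound of [9].

**Corollary 1.** *Let $\ell\le n\le1/\epsilon$. As $\epsilon\to0$, the least number of total-variation balls of radius $\epsilon$ covering all distributions of sums of $n$ independent Bernoulli variables is $2^{(1/4+o(1))\ell^2}$.*

*Proof.* Take the lists from (3) of length $D=\lfloor\ell/2\rfloor$, padded with zeros. By (4), their vectors $(e_1,\dots,e_D)$ fill a set of volume at least $2^{-D^2-O(D\log D)}$. The probabilities of $1,\dots,D$ failures are obtained from these vectors by a triangular map with unit diagonal. A ball covers volume at most $(2\epsilon)^D$. Hence $2^{D\ell-D^2-O(D\log D)}$ balls are needed, which is the lower bound.

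For the upper bound, fix a class in Proposition 5 and put $\rho=\epsilon/\ell$. Among the vectors $G_p-G_c$ of its cell, repeatedly choose the one farthest from the span of those already chosen. Stop when the distance is at most $\rho$. If $D$ vectors are chosen, their distances exceed $\rho$ and have product at most $2^{-D^2}$ by Proposition 4.

Every vector lies within $\rho$ of the box having these distances as half-sides in the Gram–Schmidt basis. Cover this box by cubes of side $\rho/\sqrt D$, using a single point if $D=0$. Their number is at most

$$(3\sqrt D/\rho)^D2^{-D^2}\le2^{\ell^2/4+o(\ell^2)}.$$

Two vectors assigned to one cube are within $3\rho$ of each other. The corresponding distributions are thus within $O(\rho\ell^{3/4}+n\epsilon^3)=o(\epsilon)$ in total variation. There are $2^{o(\ell^2)}$ classes, and the upper bound follows. ∎

## 5. A NUMERICAL EXAMPLE

The effect is already visible with three levels and tolerance $1$. Let the first action have reward probability $d$. For $t\in[0,1]$, consider a continuation whose two reward probabilities have sum $1+t(1-t)/2$ and product $(1-t^2)/4$. These equations have a solution in $[0,1]^2$.

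Both reactions of the continuation are rewards with probability $(1-t^2)/4$, and both are failures with probability $(1-t)^2/4$. The value of the path is therefore

$$d\Big(1-\frac{(1-t)^2}4\Big)+(1-d)\frac{1-t^2}4=\frac{(1+d)^2-(t-d)^2}{4}.$$

Each continuation is the unique best one when $d=t$. Table 1 shows three of them.

**TABLE 1.** Probability of at most one failure

| $t$ | Reward probabilities of continuation | $d=0$ | $d=0.5$ | $d=1$ |
|---|---|---|---|---|
| 0 | $0.5,\ 0.5$ | **0.25** | 0.5 | 0.75 |
| 0.5 | $(9\pm\sqrt{33})/16$ | 0.1875 | **0.5625** | 0.9375 |
| 1 | $1,\ 0$ | 0 | 0.5 | **1** |

No cumulative reward probability computed from the lower two levels can rank these continuations correctly for all $d$. If the second-level automaton has enough actions, values of $t$ spaced $\sqrt{12\epsilon}$ apart give order $\epsilon^{-1/2}$ continuations satisfying (1).

## 6. CONCLUSIONS

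We have examined how far the upward information transfer of [2] extends when the reactions are binary and independent. A best continuation can always be chosen from the subtree alone exactly when the criterion is separable. For tolerance $1\le j\le1/\epsilon$, we have determined the worst-case size of an $\epsilon$-accurate summary, including the leading constant in its exponent. The summaries that attain it keep the form used in [2], since each quantity in (13) is the maximum of a score over continuations.

The cost comes from the direction of transfer. Suppose each automaton receives from its parent the probabilities of $0,\dots,j$ failures in the prefix. It can update these for each of its actions and pass them down. The last level then knows the value of each path, and one maximum passed upward is exact. For $j$ near $\ell/4$, about $\ell/4$ numbers sent downward replace $2^{(1/16+o(1))\ell^2}$ numbers sent upward.

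Two questions remain. We have not treated $j>1/\epsilon$. Also, our summaries are computed from the whole subtree. Retaining continuations level by level as in Remark 3, with accuracy $\epsilon/N$ at each level, gives a recursive scheme with total error $\epsilon$. We do not know whether a recursive scheme can avoid this dependence on $N$.
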